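# THE PROTECTED LOEWNER CURVE: A SHARP APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probability vector $p\in\Delta_k$ can be replaced by an unbiased $m$-sparse random vector that keeps $d<m$ linear statistics exact and has covariance at most
$$h=\frac{k-m}{(m-d)(k-d-1)}$$
times the residual covariance of one categorical draw (Wang & Li, 2026). This coefficient is a worst case over instances, and the best coefficient $\gamma^*$ of a given instance was left open. For uniform $p$, a trace inequality places $\gamma^*$ between $\frac{m-d}{m}h$ and $h$. We prove that it is NP-hard to tell these two ends apart, each up to a factor $1\pm\varepsilon$. The same instances are hard at every budget with $1\le m-d\le(1-\varepsilon)(k-d)$, and $k/(k-d)$ can be placed near any fixed positive integer. In these regimes the best polynomial-time approximation ratio is therefore $m/(m-d)$, unless $\mathsf P=\mathsf{NP}$. In terms of $k$ alone, ratio $k$ is trivial and ratio $(1-\varepsilon)k$ is NP-hard. The same thresholds hold for mean squared Euclidean error. For $(1+\varepsilon)d\le m\le d/\varepsilon$, the gap persists when the statistics are totals over groups of bounded size. For general $p$, the curve is within a factor $m/((m-d)(1-m\|p\|_\infty))$ of $\gamma^*$ when $m\|p\|_\infty<1$, whereas every ratio polynomial in $k$ is NP-hard once $m\|p\|_\infty\le1+\varepsilon$ is allowed.

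## 1 INTRODUCTION

Sparse random reweighting lets a small set of examples, tokens, or survey units stand in for a large one. Often some totals must be reproduced by every sample. Given a positive probability vector $p$ and a matrix $A$, call a random probability vector $Q$ *admissible at budget $m$* if
$$\mathbb EQ=p,\qquad AQ=Ap\ \text{ a.s.},\qquad |\operatorname{supp}Q|\le m\ \text{ a.s.}$$
Put $d=\operatorname{rank}[\mathbf 1^\top;A]-1$, $K=k-d$, and $M=m-d$, and assume $1\le M<K$. Let
$$C_p=\operatorname{diag}(p)-pp^\top,\qquad C_{p|A}=C_p-C_pA^\top(AC_pA^\top)^\dagger AC_p .$$
Wang & Li (2026) prove that some admissible law satisfies
$$\operatorname{Cov}(Q)\preceq h\,C_{p|A},\qquad h=\frac{K-M}{M(K-1)}. \tag{1}$$
For rational inputs they attain this bound within $1+\varepsilon$ in expected polynomial time.

The coefficient $h$ depends only on $(k,d,m)$, and a particular instance may allow far less variance. Let $\gamma^*(p,A,m)$ be the infimum of the $c$ for which an admissible law has $\operatorname{Cov}(Q)\preceq c\,C_{p|A}$. We ask: *how much of the gap between $h$ and $\gamma^*$ can an efficient algorithm recover?*

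**Answer.** In the worst case it can recover essentially none, even for uniform $p$. For such $p$, no instance has $\gamma^*$ below
$$\underline h=\frac{m-d}{m}\,h .$$
We show that instances near this floor are NP-hard to distinguish from instances near the ceiling $h$. When $m\ll k$, the two values are about $1/m$ and $1/(m-d)$. So it is hard to decide whether protection is almost free or uses up all $d$ of the support positions that Eq. (1) charges for it.

**Example (minimum budget).** Let $m=d+1$, so that $h=1$. If $p$ is uniform and $A$ records the masses of $d+1$ equal classes, one independent draw per class gives $\gamma^*=1/(d+1)$. For general $A$ and uniform $p$, we show that it is NP-hard to distinguish $\gamma^*\le1.01/(d+1)$ from $\gamma^*\ge0.99$.

**Contributions.**

1. **Sharp threshold (Theorem 2, Corollary 3).** For uniform $p$, the ratio $m/(m-d)$ achieved by Eq. (1) is NP-hard to improve by any constant factor. This covers all budgets $1\le M\le(1-\varepsilon)K$, with $k/K$ near any fixed positive integer. In particular it covers both $d\le\varepsilon k$ and $d\ge(1-\varepsilon)k$. It extends to implicit samplers unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

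2. **Group totals (Theorem 6).** For $(1+\varepsilon)d\le m\le d/\varepsilon$, the same gap holds with a $0/1$ matrix whose rows have bounded size. Here the lower bound also allows bias and a small constant relative error in every total.

3. **General weights (Lemma 1, Proposition 7).** The approximation guarantee extends to $m\|p\|_\infty<1$ with a loss of $1/(1-m\|p\|_\infty)$. Just above this boundary, exponential gaps are NP-hard.

## 2 RELATED WORK

**Protected sparsification.** The model and Eq. (1) are due to Wang & Li (2026). Haverbeck et al. (2026) gave an earlier protected bound, and G. Zhang (2026) obtained the unprotected coefficient. Wang & Li show that Eq. (1) is sharp by using protected coordinates of vanishing mass. They also compute $\gamma^*$ for a single partition with uniform weights inside classes, where the value $\underline h$ already appears.

Their hardness theorem concerns a revealed quadratic query $W$ and excludes an approximation scheme that lists its law explicitly. They leave open the general instance constant, as well as constant-factor hardness for queries of bounded condition number or for $A=0$. Theorem 2 gives the sharp ratio at $W=I$, with protection. Proposition 7(c) treats $A=0$, with singular $W$.

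**Hardness of covariance minimization.** Charikar et al. (2011) proved that zero discrepancy is NP-hard to distinguish from discrepancy of the worst-case order. P. Zhang (2022) proved a gap between zero and a constant for the covariance of randomly signed vector sums. Those results concern signings and determine gaps up to constants. Here exact constraints compete with a support budget, and the leading constants match at both ends.

**Linear equations and degeneracy.** Our starting points are the hardness theorems of Guruswami & Raghavendra (2009) and Guruswami & Lee (2018). Lemma 4 adapts the rank-preserving matrices of Gabizon & Raz (2008) and the idea of deterministic matroid truncation (Lokshtanov et al., 2018). The Partition gadget in Proposition 7 is the classical link between subset sums and degenerate transportation polytopes (Chandrasekaran et al., 1982). The new construction is a perturbed simplex whose support counts encode a linear system, while its covariance geometry stays almost unchanged.

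## 3 THE RANGE OF INSTANCE CONSTANTS

**Geometry.** The *fiber* is $\{q\in\Delta_k:Aq=Ap\}$. It has dimension $K-1$, and its vertices have at most $d+1$ nonzero coordinates. If the columns of $U$ form a basis of $\ker[\mathbf 1^\top;A]$, then (Wang & Li, 2026)
$$C_{p|A}=U\big(U^\top\operatorname{diag}(p)^{-1}U\big)^{-1}U^\top. \tag{2}$$
For uniform $p$ this is $P/k$, where $P$ is the orthogonal projection onto that kernel.

With uniform $p$ we work with $F=kQ$ in the *scaled fiber*, so that $\mathbb EF=\mathbf 1$. Since $F-\mathbf 1$ lies in the range of $P$,
$$\operatorname{Cov}(F)\preceq\lambda I\quad\Longrightarrow\quad \operatorname{Cov}(Q)\preceq(\lambda/k)\,C_{p|A}. \tag{3}$$

**Revealed queries.** Let $\mathrm{OPT}(p,A,m;W)$ be the infimum of $\mathbb E(Q-p)^\top W(Q-p)$ over admissible laws, and put
$$\nu=\frac{\mathrm{OPT}(p,A,m;I)}{\operatorname{tr}C_{p|A}}.$$

**Lemma 1 (Floor and ceiling).** *For uniform $p$, we have $\underline h\le\nu\le\gamma^*\le h$. For arbitrary $p$ with $m\|p\|_\infty<1$,*
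$$\gamma^*\le h\le\frac{m}{(m-d)(1-m\|p\|_\infty)}\,\gamma^*.$$

*Proof.* Eq. (1) gives $\gamma^*\le h$, and taking traces gives $\nu\le\gamma^*$. For uniform $p$, every $m$-sparse probability vector satisfies $\|q-p\|_2^2\ge1/m-1/k$. Dividing by $\operatorname{tr}C_{p|A}=(K-1)/k$ gives $\nu\ge\underline h$.

In general, $\operatorname{Cov}(Q)\preceq cC_{p|A}$ implies $\operatorname{Var}(Q_i)\le cp_i$. By Cauchy–Schwarz,
$$\Pr(Q_i>0)\ge\frac{p_i}{p_i+c}. \tag{4}$$
Summing over $i$ gives $c\ge1/m-\|p\|_\infty$. Now use $h\le1/M$. □

**Subset sampling.** To *keep $a$ of $b$ variables* means to choose a uniformly random $a$-subset, set its variables to $b/a$, and set the rest to zero. The resulting vector $x$ has sum $b$ and mean $\mathbf 1$. By symmetry, for $b\ge2$,
$$\operatorname{Cov}(x)\preceq\frac b{b-1}\Big(\frac ba-1\Big)I. \tag{5}$$

## 4 THE SHARP APPROXIMATION THRESHOLD

**Theorem 2 (Floor versus ceiling).** *Fix $0<\varepsilon<1$ and an integer $t\ge1$. Given uniform $p$ and a rational matrix $A$ with $|k/K-t|\le\varepsilon$, it is NP-hard to distinguish the following cases.*

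- **Yes:** *$\gamma^*\le(1+\varepsilon)\underline h$ at every budget with $1\le M\le(1-\varepsilon)K$.*
- **No:** *$\nu\ge(1-\varepsilon)h$ at every such budget.*

The reduction is deterministic, and $d$ can be made arbitrarily large.

**Corollary 3 (Estimators and samplers).** *Fix a rational $\alpha>1$ and $0<\varepsilon<1/\alpha$. Restrict to uniform $p$, to large $d$, and to either one of the budgets $m=d+1$ and $m=\lceil\alpha d\rceil$.*

*(a) Approximating $\gamma^*$ or $\mathrm{OPT}(p,A,m;I)$ within $(1-\varepsilon)m/(m-d)$ is NP-hard. At $m=d+1$, so is approximating either within $(1-\varepsilon)k$.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no admissible sampler running in expected polynomial time guarantees*
$$\operatorname{Cov}(Q)\preceq(1-\varepsilon)\frac m{m-d}\,\gamma^*\,C_{p|A}.$$

The reduction assigns a class of nearly equal coordinates to each equation of a linear system. Draining the mass from a class costs almost the same variance whether or not its equation holds. If the equation holds, however, the whole class vanishes, and otherwise only one coordinate does.

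A hard system still has a small fraction of simultaneously satisfiable equations. The extra zeros they provide would overwhelm a free budget as small as $M=1$. We absorb them exactly by adding generic directions to the fiber.

### 4.1 GENERIC DIRECTIONS

Write $B_S$ for the rows of $B$ indexed by $S$.

**Lemma 4 (Small generic extension).** *Given a rational matrix $B$ with $k$ rows, an integer $1\le n\le k$, and a rational $0<\eta\le1$, one can compute in polynomial time a matrix $\Phi\in\mathbb Q^{k\times n}$ with two properties.*

*(i) Its last $n$ rows form the identity, and all other entries have absolute value at most $\eta$.*

*(ii) For every $S\subseteq[k]$ with $|S|\ge\operatorname{rank}(B_S)+n$, the equation $B_Sw+\Phi_Su=0$ implies $u=0$.*

The matrix is a normalization of $(X^{ij})$ for one large integer $X$. Appendix A gives the proof.

### 4.2 THE PERTURBED SIMPLEX

Guruswami & Raghavendra (2009) prove the following for every fixed $\rho>0$. Given $N$ equations $a_g^\top z+b_g=0$ with integer coefficients in $r$ variables, it is NP-hard to distinguish whether some integer point satisfies at least $(1-\rho)N$ of them, or no real point satisfies more than $\rho N$.

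Choose $\rho$ small in terms of $t$ and $\varepsilon$, with $1/\rho$ an integer. Constants in $O(\cdot)$ depend only on $t$ and $\varepsilon$. By repeating all equations equally often, we may assume that $\rho N$ is an integer and that $\rho N\ge\max\{r,2\}$.

By Cramer's rule we can compute $\Lambda\ge1$ of polynomial length such that:

- $\|a_g\|_1+|b_g|\le\Lambda$ for every $g$;
- every consistent subsystem has a solution with $\|z\|_\infty\le\Lambda$.

**Parameters.** Set $(s,L)=(t,0)$ if $t\ge2$, and $(s,L)=(2,N/\rho)$ if $t=1$. Put
$$n=s\rho N,\qquad k=sN+L+2r+n,\qquad \xi=k^{-3},\qquad \eta=\frac{\xi}{3k^2\Lambda}.$$

**Coordinates.** For $x\in\mathbb R^{N+L}$ and $z\in\mathbb R^r$, define $f^0(x,z)\in\mathbb R^k$ as follows.

1. Each equation $g\le N$ has a *class* of $s$ coordinates,
$$x_g+\eta^2\theta_j\big(a_g^\top z+b_g(1-x_g)\big),\qquad \theta_j=j-\frac{s+1}2,\quad 1\le j\le s. \tag{6}$$
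2. Each $g>N$ has a class consisting of the single coordinate $x_g$.
3. Each variable has two coordinates, $1+\eta z_i$ and $1-\eta z_i$.
4. The last $n$ coordinates equal $1$.

The average over class $g$ is $x_g$. Write $f^0(x,z)=B\,(1,x,z)$, apply Lemma 4 to $(B,n,\eta)$, and define
$$f(x,z,u)=f^0(x,z)+\Phi u,\qquad u\in\mathbb R^n.$$
This affine map is injective: the last $n$ coordinates determine $u$, and $f^0$ then determines $x$ and $z$. Its image contains $f(\mathbf 1,0,0)=\mathbf 1$, and the coordinate sum is not constant on it.

Intersect the image with $\{\mathbf 1^\top f=k\}$, and let the rows of $A$ span the orthogonal complement of the direction space of this intersection. The matrix $A$ is computable in polynomial time. For uniform $p$, the scaled fiber is the nonnegative part of the intersection. Hence
$$K=N+L+r+n,\qquad d=(s-1)N+r.$$

Call the classes of size $t$ *main*, and let $J$ be their number. Thus $J=N$ if $t\ge2$, and $J=L$ if $t=1$. In both cases
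$$J=(1-O(\rho))K,\qquad tJ=(1-O(\rho))k. \tag{7}$$

### 4.3 COUNTING ZEROS EXACTLY

**Lemma 5 (Surviving classes).** *Let $f=f(x,z,u)$ lie in the scaled fiber.*

*(a) Every coordinate of class $g$ is within $\xi$ of $x_g$.*

*(b) Suppose that no real point satisfies more than $\rho N$ equations. If $f$ is $m$-sparse, then at most $M$ classes contain no zero coordinate.*

*Proof.* (a) The last $n$ coordinates are $1+u_i\in[0,k]$, so $\|u\|_\infty\le k$. On every other coordinate, $|(\Phi u)_i|\le\eta k^2\le1$. Therefore $\|f^0\|_\infty\le k+1$, which gives $|1-x_g|\le2k$ and $\|z\|_\infty\le2k/\eta$. The perturbation in Eq. (6) is then at most $2sk\Lambda\eta$. Adding the contribution of $\Phi u$ gives at most $3k^2\Lambda\eta=\xi$.

(b) Let $S$ be the zero set of $f$, and suppose it meets $\ell$ classes. We claim that
$$|S|\le\ell+r+n. \tag{8}$$
The column of $B$ belonging to $x_g$ is supported on class $g$, so $\operatorname{rank}(B_S)\le1+\ell+r$. If Eq. (8) fails, Lemma 4(ii) forces $u=0$, and hence $f=f^0(x,z)$.

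In that case the last $n$ coordinates are nonzero, and at most $r$ variable coordinates vanish. If two coordinates in Eq. (6) vanish, subtracting them shows that the expression in parentheses is zero. It follows that $x_g=0$ and $a_g^\top z+b_g=0$. At most $\rho N$ classes can therefore contain more than one zero, so
$$|S|\le\ell+(s-1)\rho N+r\le\ell+r+n.$$
This contradiction proves Eq. (8).

Finally, $|S|\ge k-m=K-M$. Eq. (8) now gives $\ell\ge N+L-M$. □

### 4.4 ASSEMBLING THE GAP

*Proof of Theorem 2.* Eq. (7) gives $k/K=t+O(\rho)$. Fix a budget in the stated range, so that $k-m=K-M\ge\varepsilon K$.

**No case.** Let $f$ be an $m$-sparse point of the scaled fiber, and let $\sigma(f)$ be its total mass on the main classes. By Lemma 5(a), the classes that contain a zero carry total mass at most $2\xi k\le1$. By Lemma 5(b), the other main classes have at most $tM$ coordinates. Cauchy–Schwarz gives
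$$\|f\|_2^2\ge\frac{(\sigma(f)-1)_+^2}{tM}.$$
An admissible law has $\mathbb E\sigma(F)=tJ$. By Jensen's inequality and Eq. (7),
$$\mathbb E\|F-\mathbf 1\|_2^2\ge\frac{(tJ-1)^2}{tM}-k\ge\frac{k\big((1-O(\rho))K-M\big)}{M}\ge(1-O(\rho))\frac{k(K-M)}M.$$
Dividing by $k^2\operatorname{tr}C_{p|A}=k(K-1)$ yields $\nu\ge(1-O(\rho))h$.

**Yes case.** Choose $z^*$ with $\|z^*\|_\infty\le\Lambda$ and a set $G$ of exactly $(1-\rho)N$ equations that it satisfies. Fix $z=z^*$ and $u=0$, and set $x_g=1$ on the equation classes outside $G$.

For $g\in G$, the coordinates in Eq. (6) become $x_g(1-\eta^2\theta_jb_g)$. They are nonnegative when $x_g\ge0$, and they all vanish when $x_g=0$. The coordinates outside these classes and the singleton classes are positive, and there are $O(\rho N)$ of them. We choose the remaining $x_g$ at random.

*If $t\ge2$,* keep $a=|G|-\lceil(k-m)/t\rceil$ of the variables in $G$. This creates at least $k-m$ zeros. Since $m>d\ge k/3$, we have
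$$ta\ge(1-O(\rho))m,\qquad t(|G|-a)\le(1+O(\rho))(k-m).$$

*If $t=1$,* keep $a_2=\min\{|G|,\lceil2m|G|/k\rceil\}$ of the variables in $G$. Then
$$2\Big(\frac{|G|}{a_2}-1\Big)\le\frac{k-m}m.$$
Because $N\le\rho k$ and $N<m$, the kept pairs and the fixed coordinates use $O(\rho m)$ support positions. Let $m'=(1-O(\rho))m$ be the remaining budget. Independently keep $a_1=\min\{L,m'\}$ of the singleton variables. Then
$$\frac L{a_1}-1\le\frac k{m'}-1\le(1+O(\rho))\frac{k-m}m.$$

In both cases, $F_0=f(x,z^*,0)$ is an $m$-sparse point of the scaled fiber. Let $\bar F$ equal $x_g$ on each class $g$ and $1$ elsewhere. Then $\mathbb E\bar F=\mathbf 1$. Repeating each variable $s$ times multiplies the largest covariance eigenvalue by $s$, so Eqs. (5) and (7) give
$$\operatorname{Cov}(\bar F)\preceq(1+O(\rho))\,t\,\frac{k-m}m\,I\preceq(1+O(\rho))\,\lambda I,\qquad \lambda:=k\underline h\ge\varepsilon.$$
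Moreover, $\|F_0-\bar F\|_\infty\le\xi$, by Lemma 5(a) and $\eta\Lambda\le\xi$.

**Restoring the mean.** The point
$$f'=\mathbf 1-\frac{1-\xi}{\xi}\,(\mathbb EF_0-\mathbf 1)$$
is nonnegative and satisfies the affine constraints. It is therefore a mixture of vertices of the scaled fiber, each with support at most $d+1\le m$.

Let $F=F_0$ with probability $1-\xi$, and otherwise draw $F$ from this mixture. Then $\mathbb EF=\mathbf 1$ exactly, so $F/k$ is admissible. Every point of the scaled fiber is within Euclidean distance $k$ of $\mathbf 1$. Thus, for every unit vector $v$,
$$\mathbb E\langle v,F-\mathbf 1\rangle^2\le\Big(\sqrt{(1+O(\rho))\lambda}+\xi\sqrt k\Big)^2+\xi k^2\le(1+O(\rho))\lambda,$$
where we used $k\ge1/\rho$ and $\lambda\ge\varepsilon$. Eq. (3) gives $\gamma^*\le(1+O(\rho))\underline h$.

All estimates are uniform in $m$. Taking $\rho$ small enough completes the proof. □

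*Proof of Corollary 3.* Apply Theorem 2 with $t=1$ and an accuracy $\varepsilon'$ that is small in terms of $\varepsilon$ and $\alpha$. Then $d\le\varepsilon'K$, so both budgets are covered. By Lemma 1, each of $\gamma^*$ and $\nu$ differs between the two cases by a factor of at least
$$\frac{1-\varepsilon'}{1+\varepsilon'}\cdot\frac m{m-d}.$$
For the last claim in (a), take $t$ large and $m=d+1$. Then $m/(m-d)=d+1\ge(1-\varepsilon')k$.

For (b), such a sampler has $\mathbb E\|Q-p\|_2^2\le(1-\varepsilon/2)\,h\operatorname{tr}C_{p|A}$ on Yes instances. On No instances this expectation is at least $(1-\varepsilon/4)\,h\operatorname{tr}C_{p|A}$. Since $\|Q-p\|_2^2\le1$ and $h\operatorname{tr}C_{p|A}\ge k^{-2}$, polynomially many independent draws distinguish the cases with bounded error. □

## 5 HARDNESS FOR GROUP TOTALS

Theorem 2 uses coefficients with polynomially many bits. Away from the minimum budget, the full gap needs neither large coefficients nor exact protection.

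**Theorem 6 (Overlapping groups).** *For every $0<\varepsilon\le1/2$ there are constants $s_0$ and $\tau>0$ with the following property. Given uniform $p$ and a $0/1$ matrix $A$ with at most $s_0$ ones per row, it is NP-hard to distinguish the two cases below. Each case holds at every budget $(1+\varepsilon)d\le m\le d/\varepsilon$.*

- **Yes:** *$\gamma^*\le(1+\varepsilon)\underline h$.*
- **No:** *Every $m$-sparse $q\in\Delta_k$ with $|Aq-Ap|\le\tau Ap$ entrywise satisfies $\|q-p\|_2^2\ge(1-\varepsilon)\,h\operatorname{tr}C_{p|A}$.*

*Proof.* Guruswami & Lee (2018) prove the following for every integer $T\ge2$ and every $\rho>0$. Given a $2T$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish whether some $T$-coloring puts every color on every edge, or every set of more than $\rho|V|$ vertices contains an edge.

Choose $\rho$ small in terms of $\varepsilon$, and set $T=\lceil1/\rho\rceil$. Replace the hypergraph by $T$ disjoint copies, which preserves the second case. In the first case, shift the colors cyclically across the copies. Every color class $V_c$ then satisfies
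$$|V_c|=|V|/T,\qquad \sum_{e\in E}|e\cap V_c|=2|E|. \tag{9}$$

**Construction.** Give each vertex $v$ a set of $b$ *private* coordinates and a *reservoir* $R_v$ of $T-1$ coordinates. Give each edge $e$ a reservoir $R_e$ of $T$ coordinates. Protect the totals of these groups:

- $\{i\}\cup R_v$, of size $T$, for each private coordinate $i$ of each vertex $v$;
- $R_e\cup\bigcup_{v\in e}R_v$, of size $2T^2-T$, for each edge $e$.

Choose $b$ polynomially large, so that the reservoirs contain at most $\rho b|V|$ coordinates. Let $k_0$ be the number of coordinates in this gadget. Add *free* coordinates, belonging to no group, until $k=k_0^4$.

Every group has a coordinate that lies in no other group. Hence
$$d=b|V|+|E|\le(1+\rho)\,b|V|.$$
By enlarging $b$ we may assume that $k_0$ is large in terms of $\rho$.

**Yes case.** Choose a color $c$ uniformly, and put $y_v=T$ for $v\in V_c$ and $y_v=0$ otherwise. In the scaled vector $F$:

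- give each private coordinate of $v$ the value $y_v$;
- spread mass $T-y_v$ evenly over $R_v$;
- spread mass $\sum_{v\in e}y_v-T\ge0$ evenly over $R_e$.

Every group total equals the group size, and every coordinate has mean one. By Eq. (9), the gadget always has mass $k_0$ and support at most $2\rho d$. Its covariance is at most $k_0^2I\preceq(k/m)I$.

Independently keep $m-\lceil2\rho d\rceil$ of the free coordinates. The resulting law is admissible, and Eq. (5) gives $\operatorname{Cov}(F)\preceq(1+O(\rho))(k/m)I$. Since $\underline h\ge(1-m/k)/m$, Eq. (3) yields $\gamma^*\le(1+O(\rho))\underline h$.

**No case.** Set $\tau=1/(4T)$ and $f=kq$. Let $Z$ be the set of vertices that have a zero private coordinate. For $v\in Z$, the reservoir $R_v$ has mass at least $(1-\tau)T$. If an edge were contained in $Z$, its group would have mass at least
$$2T^2(1-\tau)>(1+\tau)(2T^2-T),$$
which violates the tolerance. Thus $|Z|\le\rho|V|$, and at least $(1-2\rho)d$ private coordinates are nonzero.

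At most $M+2\rho d\le(1+O(\rho))M$ free coordinates can then be nonzero. The gadget has scaled mass at most $4T^2d\le\rho k$, so the free coordinates carry at least $1-\rho$ of the mass of $q$. Hence
$$\|q-p\|_2^2=\|q\|_2^2-\frac1k\ge\frac{1-O(\rho)}M.$$
Since $h\operatorname{tr}C_{p|A}\le1/M$, the theorem follows. □

## 6 GENERAL WEIGHTS AND SCOPE LIMITS

The ratio in Lemma 1 diverges as $m\|p\|_\infty$ approaches one. The next result shows that this boundary is in the right place. It also shows that two partitions already make the problem hard for general weights. The proof is in Appendix B.

**Proposition 7 (Unbounded gaps).** *For rational inputs with arbitrary positive $p$, each of the following is NP-hard.*

*(a) For fixed $\varepsilon>0$, distinguishing $\gamma^*\le2^{-k}$ from $\gamma^*\ge1/(4k)$ when $m=2d$ and $m\|p\|_\infty\le1+\varepsilon$.*

*(b) Distinguishing $\gamma^*\le2^{-k}$ from $\gamma^*\ge1-2^{-k}$ when $m=d+1$ and $A$ lists the class indicators of two partitions.*

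*(c) Deciding whether $\mathrm{OPT}(p,0,m;W)=0$ for a given $W\succeq0$.*

**Scope limits.** Theorem 2 does not determine the threshold when $k/K$ is bounded and separated from the integers, or when $k-m=o(K)$. All the protected reductions use growing $d$. We make no claim for the case in which $A=0$ and $W$ also has bounded condition number. The lower bounds concern worst-case inputs and leave room for better samplers on structured statistics.

## 7 CONCLUSION

For uniform weights, the universal Loewner curve is within a factor $m/(m-d)$ of the instance optimum. In the regimes of Theorem 2, improving that factor is NP-hard, even at the minimum budget and even when the loss is known to be squared Euclidean error. Two questions remain. One is whether a better ratio is possible when $k/(k-d)$ stays away from the integers. The other is whether the minimum-budget gap survives when the entries of $A$ are small integers.

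## A PROOF OF THE EXTENSION LEMMA

Clear denominators so that $B$ has integer entries of absolute value at most $H\ge1$. Its minors are bounded by $\Gamma=k!\,H^k$. Put
$$\Theta=2^k(k!)^2\Gamma^k,\qquad V(X)=(X^{ij})_{i\le k,\ j\le n}.$$
For $I=\{i_1<\dots<i_n\}$, the determinant $\det V_I(X)$ is a signed sum of $n!$ monomials. By the strict rearrangement inequality, it is monic of degree $D(I)=\sum_j j\,i_j$.

**A nonzero polynomial for each $S$.** Suppose $|S|\ge\operatorname{rank}(B_S)+n$. The left kernel of $B_S$ has dimension at least $n$. By Cramer's rule it has an integer basis with entries bounded by $\Gamma$. Extend $n$ of these basis vectors by zeros to obtain a rank-$n$ matrix $Y\in\mathbb Z^{n\times k}$, supported on the columns in $S$, with $YB=0$.

Writing $Y^I$ for the columns indexed by $I$, Cauchy–Binet gives
$$\det\big(YV(X)\big)=\sum_{|I|=n}\det(Y^I)\,\det V_I(X). \tag{10}$$
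Choose a column basis $I^*$ of $Y$ greedily from right to left. In each suffix of $[k]$, it has as many elements as the rank of the columns in that suffix. Its sorted entries therefore dominate those of every other column basis $I$, and so $D(I^*)>D(I)$.

Thus Eq. (10) is a nonzero integer polynomial. The absolute values of its coefficients sum to at most $\binom kn(n!)^2\Gamma^n\le\Theta$, so it has no root larger than $\Theta$.

**One evaluation point for all $S$.** Set $X=\lceil2\Theta/\eta\rceil$, and let $I_0$ be the last $n$ indices. For every $n$-set $I\ne I_0$,
$$|\det V_{I_0}|\ge\tfrac12X^{D(I_0)},\qquad |\det V_I|\le n!\,X^{D(I_0)-1}.$$
Define $\Phi=VV_{I_0}^{-1}$. Its last $n$ rows form the identity. By Cramer's rule, every other entry has the form $\pm\det V_I/\det V_{I_0}$, and so has absolute value at most $2\,n!/X\le\eta$. This proves (i).

If $B_Sw+\Phi_Su=0$, multiplying by $Y$ gives $YVV_{I_0}^{-1}u=0$. Since $YV$ is invertible, $u=0$. This proves (ii).

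The matrices $Y$ are used only in the analysis. The integer $X$ has polynomial length and all exponents in $V$ are at most $k^2$, so $\Phi$ is computable in polynomial time. □

## B PROOF OF THE UNBOUNDED GAPS

For $w\in\ker[\mathbf 1^\top;A]$, Eq. (2) and Cauchy–Schwarz give $ww^\top\preceq\big(\sum_iw_i^2/p_i\big)C_{p|A}$. Every admissible law therefore certifies
$$\gamma^*\le\mathbb E\sum_i\frac{(Q_i-p_i)^2}{p_i}. \tag{11}$$

**Part (a).** Use the gadget of Theorem 6 with $m=2d$ and only $L=m-\lceil2\rho d\rceil$ free coordinates. Put $k=k_0+L$ and $\delta=2^{-k}/k$. Give each gadget coordinate mass $\delta/k_0$ and each free coordinate mass $(1-\delta)/L$. For small $\rho$, we have $m\|p\|_\infty\le m/L\le1+\varepsilon$.

In the Yes case, use the random-color law on the gadget, scaled by $\delta/k_0$, and leave the free coordinates unchanged. Eq. (11) gives $\gamma^*\le\delta k_0\le2^{-k}$.

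In the No case, every point of the fiber has at least $(1-2\rho)d$ nonzero gadget coordinates. An $m$-sparse point thus has at most $(1+2\rho)d\le2L/3$ nonzero free coordinates. Summing Eq. (4) over the free coordinates gives
$$\gamma^*\ge\frac{1-\delta}{2L}\ge\frac1{4k}.$$

**Part (b).** Take a Partition instance with positive integers $a_1,\dots,a_n$ of sum $a$. Put $k=2n+2$ and $\delta=2^{-k}$. Create *light* coordinates $(i,+)$ and $(i,-)$, each of mass $\delta a_i/(2a)$, and two *heavy* coordinates, each of mass $(1-\delta)/2$.

Partition the light coordinates once by index and once by sign. In both partitions the heavy pair forms its own class. Then $d=n+1$ and $m=n+2$. Every point of the fiber has at least $n$ nonzero light coordinates. Exactly $n$ is possible if and only if some signing satisfies $\sum_i\pm a_i=0$.

If such a signing exists, choose it or its negative with equal probability. Put the mass of each light pair on the selected coordinate, and leave the heavy pair unchanged. Eq. (11) gives $\gamma^*\le\delta$.

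Otherwise, every $m$-sparse point of the fiber has exactly one nonzero heavy coordinate. Under any admissible law, the difference of the two heavy coordinates then has variance $(1-\delta)^2$. The quadratic form of $C_{p|A}\preceq C_p$ in this direction is at most $1-\delta$. Hence $\gamma^*\ge1-\delta$.

**Part (c).** Keep only the light coordinates of part (b), and normalize their total mass to one. Let $A'$ list the classes of the two partitions. Impose no protection, and set $W=A'^\top A'$ and $m=n$.

A balanced signing and its negative give an unbiased law of cost zero. If there is no balanced signing, then $(q-p)^\top W(q-p)$ is positive on the compact set of $n$-sparse probability vectors, so $\mathrm{OPT}>0$. □
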